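# A Short Proof of the Guarantees of the Fast Band Restricted Thresholding Algorithm for Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Peng, Sun, and Cui gave restricted isometry conditions under which their fast band restricted thresholding (FBRT) algorithm recovers a low-rank matrix at a linear rate. We give a short, self-contained proof of both their noise-free and their noisy guarantee, under the same hypotheses and with constants at least as good. One expansion of a square handles every thresholding step, including the initial one, and one matrix identity handles the tangent space. The same estimates show that $\delta_{3r}\le 1/(7\kappa\sqrt r)$ suffices for every band parameter, where $r$ is the rank and $\kappa$ is the condition number.

## 1. Introduction

Recovery of a low-rank matrix from few linear measurements is usually posed as the affine matrix rank minimization problem

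$$
\min_{X\in\mathbb C^{n_1\times n_2}}\ \operatorname{rank}(X)\qquad\text{s.t.}\qquad \|\mathcal A(X)-b\|_2\le\eta. \tag{1}
$$

Iterative thresholding methods for (1) alternate a gradient step with a shrinkage of the singular values. The FBRT algorithm of Zhao, Peng, Sun, and Cui [1] projects the gradient onto a tangent space and allows a whole family of shrinkage rules between hard and soft thresholding. Their main result [1, Theorem 2] is linear convergence from exact data, and [1, Theorem 3] treats noisy data. Three things make the published argument long:

(I) The thresholding step is analyzed through three auxiliary subspaces, their sums and differences, and a min–max argument.

(II) The gradient step is split into three terms. Two are bounded by lemmas quoted from [2], one of which rests on perturbation bounds for singular subspaces.

(III) The noisy case needs a second, longer induction on a shifted error.

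The closest earlier work is that of Wei, Cai, Chan, and Leung [2], who treated hard thresholding. The plan of combining an initial estimate with a quadratic error recursion is theirs, and so is the inequality in Lemma A.2 below. A recent analysis of hard thresholding by Wu, Cai, Xu, and Yang [3, Appendix C] splits the gradient step into just a tangent and a normal part, as we do, but quotes that inequality. Wang et al. [4] studied the band condition and the adaptive threshold for sparse vectors. Liu and Barber [5] studied general operators between hard and soft thresholding.

In this paper, we remove the subspaces in (I). The key observation is that band restricted thresholding is a best rank-$r$ approximation up to an additive error $c^2r\sigma_{r+1}^2$ in the squared distance. The standard device of expanding the square, known from iterative hard thresholding [6, Section 6.3], therefore applies, and it yields exactly the constant of [1]. For (II), we replace subspace perturbation theory by an identity for the product $E\overline X^\dagger E$, where $E$ is the error. This product is familiar as a second-order term of the truncated SVD [7, Theorem 2], and we claim no novelty for it. The resulting scalar recursion already includes the noise, which shortens (III). No lemma of [1] or [2] is assumed.

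Section 2 fixes notation and two classical facts. Section 3 recalls the algorithm, Section 4 states the guarantees, and Section 5 concludes. The Appendix contains the proofs.

## 2. Preliminaries

### 2.1. Notations

Let $\mathcal A:\mathbb C^{n_1\times n_2}\to\mathbb C^d$ be linear, with adjoint $\mathcal A^*$ for the inner product $\langle X,Y\rangle=\operatorname{tr}(XY^*)$. The singular values of $W$ are $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$, padded with zeros. The spectral norm $\|W\|_{2\to2}$ is the maximum of $|\langle W,Y\rangle|$ over rank-one $Y$ with $\|Y\|_F=1$.

The unknown matrix $\overline X$ has rank $r\ge1$. The data are $b=\mathcal A(\overline X)+e$, and $\eta=\|e\|_2$. We write

$$
M=\|\overline X\|_F,\qquad \sigma=\sigma_r(\overline X),\qquad \kappa=\sigma_1(\overline X)/\sigma,
$$

so that $M/\sigma\le\kappa\sqrt r$. The pseudoinverse satisfies $\overline X\,\overline X^\dagger\overline X=\overline X$ and $\|\overline X^\dagger\|_{2\to2}=1/\sigma$.

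### 2.2. Some Useful Results

**Definition 1** (see [8]). The restricted isometry constant $\delta_k$ is the least $\delta\ge0$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}(X)\le k$.

Clearly $\delta_k$ is nondecreasing in $k$. If $L$ is a linear space of matrices of rank at most $k$, then

$$
|\langle(I-\mathcal A^*\mathcal A)X,Y\rangle|\le\delta_k\|X\|_F\|Y\|_F\qquad(X,Y\in L), \tag{2}
$$

because this Hermitian form on $L$ has all its eigenvalues in $[-\delta_k,\delta_k]$.

We also use the Eckart–Young–Mirsky theorem [9]. Since $\overline X$ has rank $r$, it says that every matrix $W$ satisfies

$$
\sum_{i>r}\sigma_i(W)^2\le\|W-\overline X\|_F^2,\qquad \sigma_{r+1}(W)\le\|W-\overline X\|_{2\to2}. \tag{3}
$$

## 3. Fast Band Restricted Thresholding Algorithm

**Definition 2** (see [1]). A band restricted thresholding function with threshold $\tau$ and band parameter $c\in[0,1]$ is a nondecreasing function $h_\tau$ that vanishes on $[0,\tau]$ and satisfies $u-c\tau\le h_\tau(u)\le u$ for $u>\tau$.

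The algorithm applies $h_\tau$, with $\tau=\sigma_{r+1}(W)$, to the singular values of $W=\sum_i\sigma_i(W)u_iv_i^*$. We use only the following property of the output:

$$
\mathcal H(W)=\sum_{i=1}^r t_iu_iv_i^*,\qquad |t_i-\sigma_i(W)|\le c\,\sigma_{r+1}(W). \tag{4}
$$

**Algorithm 1 (FBRT).** Set $W^{(0)}=\mathcal A^*(b)$, and for $n\ge0$ set

$$
X^{(n)}=\mathcal H(W^{(n)}),\qquad W^{(n+1)}=X^{(n)}+\mathcal P_{S_n}\mathcal A^*\big(b-\mathcal A(X^{(n)})\big). \tag{5}
$$

Here $\mathcal P_{S_n}$ is the orthogonal projection onto

$$
S_n=\{U_nP+QV_n^*:\ P\in\mathbb C^{r\times n_2},\ Q\in\mathbb C^{n_1\times r}\},
$$

and the columns of $U_n$ and $V_n$ are the first $r$ left and right singular vectors of $W^{(n)}$. The space $S_n$ contains $X^{(n)}$, and its elements have rank at most $2r$. A stopping rule only truncates the sequence, so we omit it.

*Remark 1.* In [1], $S_n$ is the tangent space of the rank-$r$ manifold at $X^{(n)}$, which presupposes that $X^{(n)}$ has rank $r$. In that case $\sigma_r(W^{(n)})>\sigma_{r+1}(W^{(n)})$, so (4) holds and the two definitions of $S_n$ agree. We take (4) as the definition of a thresholding step. This covers the algorithm of [1] and also lets it continue through ties and drops in rank. Neither occurs under the hypothesis of Theorem 1, by Corollary 1.

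## 4. Analysis of the FBRT Algorithm

Throughout, $X^{(n)}$ is generated by Algorithm 1, and

$$
K=\sqrt{4+2c^2r}\ge2,\qquad \nu=\sqrt{1+\delta_{2r}}\,\eta,\qquad \varepsilon_n=\|X^{(n)}-\overline X\|_F.
$$

**Theorem 1** (noise-free case). *Let $e=0$, and put*

$$
q=K\Big(\delta_{3r}+\frac{K\delta_{2r}M}{\sigma}\Big),\qquad
\rho=K\Big(\delta_{2r}+\delta_{3r}+\frac{K\delta_{2r+1}M}{\sigma}\Big),
$$

*so that $q\le\rho$. If $q<1$, and in particular if $\rho<1$, then*

$$
\varepsilon_n\le q^n\varepsilon_0\le\rho^n\varepsilon_0\qquad(n\ge0). \tag{6}
$$

*The condition*

$$
\delta_{3r}\le\frac1{2K+K^2\kappa\sqrt r} \tag{7}
$$

*implies $q<1$ and $\rho\le1$. If (7) is strict, then $\rho<1$.*

*Remark 2.* The statement with $\rho$ is [1, Theorem 2]. There, $\rho<1$ is also asserted when equality holds in (7). This can fail: if $\mathcal A^*\mathcal A=(1+\delta_{3r})I$ and $\kappa=1$, equality gives $\rho=1$. The rate $q$ shows that linear convergence holds in the boundary case as well.

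For fixed $c>0$, condition (7) has order $\kappa^{-1}r^{-3/2}$. Our estimates also give a condition that is weaker by a factor of order $r$.

**Corollary 1.** *Let $e=0$ and $p=K\delta_{3r}+4\delta_{2r}M/\sigma$, so that $p\le q$. If $p<1$, then for all $n\ge0$,*

$$
\varepsilon_n\le K\delta_{2r}M\,p^n,\qquad \sigma_r(W^{(n)})>\sigma_{r+1}(W^{(n)}),\qquad \operatorname{rank}(X^{(n)})=r.
$$

*For every $c\in[0,1]$, the condition $\delta_{3r}\le1/(7\kappa\sqrt r)$ implies $p<1$.*

**Theorem 2** (noisy case). *Let $\mu\ge0$ and $\theta=\mu/(\mu+1)$. Suppose that $M\ge\mu\eta$ and*

$$
\delta_{3r}\le\frac{\mu}{2K(\mu+1)\big(1+(K/\sigma)(M-\mu\eta)\big)}. \tag{8}
$$

*Then at least one of the following holds:*

*(i) $\varepsilon_1\le\frac52(\mu+1)K\eta$;*

*(ii) $\varepsilon_n\le\theta^n\varepsilon_0+K\nu/(1-\theta)$ for all $n\ge0$.*

This implies [1, Theorem 3], which has the same hypotheses. There, (i) is stated for some unspecified $n\ge1$ with the larger constant $4(\mu+1)\sqrt{2+c^2r}=2\sqrt2(\mu+1)K$, and (ii) has $\sqrt{1+\delta_{2r+1}}\,\eta\ge\nu$ in place of $\nu$.

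*Remark 3.* Avoiding the auxiliary subspaces also avoids a gap. The first equality in [1, (A.14)] treats them like sets of coordinates, although their projections need not commute. For $r=1$, $\overline X=e_1e_1^*$, and $X^{(n)}=\frac12e_1(e_1+e_2)^*$, where $e_1,e_2$ are standard basis vectors, its two sides are $1/2$ and $0$.

## 5. Conclusions

Both guarantees for the FBRT algorithm follow from the classical facts (2) and (3) by elementary algebra. The thresholding rule enters only through (4), so it need not be monotone and may change from step to step. We have not tried to remove the dependence on $\kappa$, which comes from the initial estimate.

## Appendix

### Proof of Theorems 1 and 2

We prove three short lemmas and then the results of Section 4. Put

$$
\beta_0=\delta_{2r}M+\nu,\qquad \beta_n=\|W^{(n)}-\overline X\|_F\quad(n\ge1),
$$

and let $\gamma_n=\|(I-\mathcal P_{S_n})\overline X\|_F$ be the distance from $\overline X$ to $S_n$.

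**Lemma A.1.** *Let $Z=W-\overline X$ and $E=\mathcal H(W)-\overline X$. If $\|Z\|_{2\to2}\le\beta$ and $|\langle Z,E\rangle|\le\beta\|E\|_F$, then $\|E\|_F\le K\beta$.*

*Proof.* By (4) and (3),

$$
\|Z-E\|_F^2=\|W-\mathcal H(W)\|_F^2\le c^2r\,\sigma_{r+1}(W)^2+\sum_{i>r}\sigma_i(W)^2\le c^2r\beta^2+\|Z\|_F^2.
$$

Expanding the left side and cancelling $\|Z\|_F^2$ gives

$$
\|E\|_F^2\le2\beta\|E\|_F+c^2r\beta^2\le\tfrac12\|E\|_F^2+(2+c^2r)\beta^2.\qquad\square
$$

**Lemma A.2.** *If $Y=U_nCV_n^*$ with $C\in\mathbb C^{r\times r}$, then $\gamma_n\le\|Y-\overline X\|_F^2/\sigma$.*

*Proof.* With $E=Y-\overline X$, we have

$$
\overline X-E\overline X^\dagger E=(\overline X\,\overline X^\dagger)Y-Y(\overline X^\dagger E)\in S_n.
$$

Hence $\gamma_n\le\|E\overline X^\dagger E\|_F\le\|E\|_F^2/\sigma$. $\square$

**Lemma A.3.** *For all $n\ge0$,*

$$
\varepsilon_n\le K\beta_n,\qquad \beta_{n+1}^2\le(\delta_{3r}\varepsilon_n+\nu)^2+\gamma_n^2. \tag{A.1}
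$$

*Proof.* Let $G(X)=(I-\mathcal A^*\mathcal A)(X-\overline X)+\mathcal A^*(e)$. Suppose that $X$, $Y$, and $\overline X$ lie in a linear space of matrices of rank at most $k$, and that $\operatorname{rank}(Y)\le2r$. Then (2) and $|\langle e,\mathcal A(Y)\rangle|\le\nu\|Y\|_F$ give

$$
|\langle G(X),Y\rangle|\le\big(\delta_k\|X-\overline X\|_F+\nu\big)\|Y\|_F. \tag{A.2}
$$

The first inequality in (A.1) is Lemma A.1 with $\beta=\beta_n$. For $n\ge1$, its hypotheses follow from the Cauchy–Schwarz inequality. For $n=0$, we have $W^{(0)}-\overline X=G(0)$, so they follow from (A.2) with $k=2r$, applied to rank-one $Y$ and to $Y=X^{(0)}-\overline X$.

For the second inequality, let $Y=\mathcal P_{S_n}G(X^{(n)})$. Since $X^{(n)}\in S_n$, (5) gives the orthogonal decomposition

$$
W^{(n+1)}-\overline X=Y-(I-\mathcal P_{S_n})\overline X.
$$

We have $\|Y\|_F^2=\langle G(X^{(n)}),Y\rangle$. Thus (A.2), applied in $S_n+\mathbb C\overline X$ with $k=3r$, gives $\|Y\|_F\le\delta_{3r}\varepsilon_n+\nu$. $\square$

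Lemma A.2 with $Y=X^{(n)}$ gives $\gamma_n\le\varepsilon_n^2/\sigma$. Together with (A.1), this yields

$$
\varepsilon_0\le K(\delta_{2r}M+\nu),\qquad
\varepsilon_{n+1}\le K\Big(\delta_{3r}+\frac{\varepsilon_n}{\sigma}\Big)\varepsilon_n+K\nu. \tag{A.3}
$$

**Proof of Theorem 1.** Here $\nu=0$. By (A.3), the bound $\varepsilon_n\le K\delta_{2r}M$ holds for $n=0$, and whenever it holds we have $\varepsilon_{n+1}\le q\varepsilon_n\le\varepsilon_n$. Induction gives (6). Since $M/\sigma\le\kappa\sqrt r$, the claims about (7) follow from

$$
q\le\delta_{3r}(K+K^2\kappa\sqrt r),\qquad \rho\le\delta_{3r}(2K+K^2\kappa\sqrt r).\qquad\square
$$

The remaining two results use one more observation. The truncated SVD $Y_n=U_nU_n^*W^{(n)}V_nV_n^*$ satisfies (4) with $c=0$. The argument for $\varepsilon_n\le K\beta_n$ therefore gives $\|Y_n-\overline X\|_F\le2\beta_n$. From $Y_n\in S_n$ and Lemma A.2, we get

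$$
\gamma_n\le2\beta_n\min\{1,\,2\beta_n/\sigma\}. \tag{A.4}
$$

**Proof of Corollary 1.** By (A.1) and (A.4), $\beta_{n+1}\le(K\delta_{3r}+4\beta_n/\sigma)\beta_n$. Induction gives $\beta_n\le p^n\beta_0$, and hence the bound on $\varepsilon_n$.

Moreover, $\|W^{(n)}-\overline X\|_{2\to2}\le\beta_0<\sigma/4$. Weyl's inequality $|\sigma_i(W)-\sigma_i(\overline X)|\le\|W-\overline X\|_{2\to2}$ then gives $\sigma_r(W^{(n)})>\sigma_{r+1}(W^{(n)})$, so all $t_i$ in (4) are nonzero. Finally, $K\le\sqrt{6r}$ gives $p\le(\sqrt6+4)\kappa\sqrt r\,\delta_{3r}$, and $\sqrt6+4<7$. $\square$

**Proof of Theorem 2.** Put $\delta=\delta_{3r}$ and

$$
a=\delta(M-\mu\eta)\ge0,\qquad g=(1+\mu/2)\nu=(1-\theta/2)(\mu+1)\nu.
$$

Condition (8) says that

$$
2K\delta+2K^2a/\sigma\le\theta. \tag{A.5}
$$

In particular $\delta\le1/4$, so $\beta_0\le a+\delta\mu\eta+\nu\le a+g$.

*Case $g\le a$.* Here $\varepsilon_0\le2Ka$ and $\nu\le2(1-\theta)g\le2(1-\theta)a$. Whenever $\varepsilon_n\le2Ka$, (A.3) and (A.5) give

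$$
\varepsilon_{n+1}\le\theta\varepsilon_n+K\nu\le2Ka.
$$

By induction this holds for all $n$, and summing the geometric series gives (ii).

*Case $a<g$.* Here $\beta_0\le2g$, so (A.5) gives

$$
\delta\varepsilon_0+\nu\le2K\delta g+\nu\le\theta g+\nu\le(\mu+1)\nu.
$$

Since $K\ge2$, (A.5) also gives $8a/\sigma\le\theta$. Hence, by (A.4),

$$
\gamma_0\le(2g+2a)\min\{1,4g/\sigma\}\le2g+\frac{8ag}{\sigma}\le(2+\theta)g\le2(\mu+1)\nu.
$$

Now (A.1) yields $\varepsilon_1\le\sqrt5\,(\mu+1)K\nu$. Since $\nu\le\frac{\sqrt5}{2}\eta$, this gives (i). $\square$
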